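# A MIN-CUT THEOREM FOR DEEP POLYNOMIAL NEURAL NETWORKS WITH FIXED EXPONENT, INPUTS AND OUTPUTS: DIMENSIONS UP TO AN ADDITIVE CHANGE OF WIDTH, THE SHARP FILLING WIDTH, AND LIMIT SHAPES OF MINIMAL FILLING ARCHITECTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the exponent $r\ge2$, the input width $d_0\ge2$ and the output width of a polynomial neural network. Let $L$ be the depth and $A$ the ambient dimension. A recent census of minimal filling architectures rests on a calculus of five upper bounds for neurovariety dimensions, which matches most computed values. We prove a converse, valid for every choice of hidden widths. The calculus bound is at most an explicit minimum over cuts, and the true dimension reaches that minimum once $O(A^{1/2-\delta})$ neurons are added to each hidden layer, for some $\delta>0$. This is a vanishing fraction of the widest layer of any filling architecture. We deduce an asymptotic dimension formula when all hidden widths are large compared with $A^{1/2-\delta}$. As $L\to\infty$, the least width of a filling architecture is asymptotic to $\sqrt{2A/L}$, the least number of neurons to $2\sqrt A$, and the least number of weights to $A$. Every positive continuous profile on the upper half of the layers is, after normalisation, a limit shape of minimal filling architectures.

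## 1. Introduction

1.1. **The objects.** Fix integers $r\ge2$, $\nu\ge1$ and $m\ge1$. An *architecture* of depth $L\ge3$ is a sequence $d=(d_0,\dots,d_L)$ of positive integers with $d_0=\nu+1$ and $d_L=m$. Its *parameter map* is

$$\Psi_d(W_1,\dots,W_L)=W_L\,\sigma\,W_{L-1}\cdots\sigma\,W_1x,\qquad W_i\in\mathbb R^{d_i\times d_{i-1}},$$

where $\sigma$ raises each coordinate to the power $r$. Put

$$D=r^{L-1},\qquad N_i=\binom{r^i+\nu}{\nu},\qquad A=mN_{L-1}.$$

The values of $\Psi_d$ are $m$-tuples of forms of degree $D$, so they lie in a space of dimension $A$. The *neurovariety* $V_d$ is the Zariski closure of the image. We call $d$ *filling* if $\dim V_d=A$, and *minimal filling* if, in addition, lowering any hidden width destroys this property.

We write $d+s$ for the result of adding $s$ to each hidden width $d_1,\dots,d_{L-1}$. Asymptotic notation refers to $L\to\infty$, and implied constants may depend on $r,\nu,m$.

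1.2. **The source and the question it raises.** Kileel, Trager and Bruna [3] proposed $\dim V_d$ as a measure of expressive power and asked how it depends on the widths. Dao and Rodriguez [2] disproved their conjecture that minimal filling architectures are unimodal. The source of the present paper, [1], certifies over a hundred minimal filling architectures by means of the following upper bounds on $\dim V_d$. They hold for all input and output widths.

- (D1) The ambient dimension.
- (D2) The parameter count $\sum_{i=1}^Ld_{i-1}d_i-\sum_{i=1}^{L-1}d_i$.
- (D3) For $r=2$ and $d=(u,z,1)$, the number $uy-\binom y2$, where $y=\min(u,z)$.
- (D4) If $d_{L-1}\le N_{L-1}$, the number $d_{L-1}(N_{L-1}-d_{L-1})+d_{L-1}d_L$.
- (D5) The split $\dim V_{(d_0,\dots,d_k)}+\dim V_{(d_k,\dots,d_L)}-d_k$.

Let $U_r^{(2)}(d)$ be the best bound obtained with two nested levels of splitting. It equals the numerically recorded dimension on 11,779 of 12,907 architectures [1, §10.5]. It also leaves three subarchitectures undecided, and [1, §11.2] concludes that these require a new bound that detects defectivity.

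This raises a general question: how much can the five bounds miss as the depth grows? We show that a lower-order number of extra neurons makes up for everything they miss.

1.3. **Results.** Let $\rho_k$ be the dimension of the variety of $d_{k+1}\times N_k$ matrices of rank at most $d_k$:

$$\rho_k=y\,(N_k+d_{k+1}-y),\qquad y=\min(d_k,d_{k+1},N_k).$$

Put $p_i=d_id_{i+1}$ for $i\le L-3$. With $u=d_{L-2}$ and $z=d_{L-1}$, put

$$p_{L-2}=\begin{cases}z(u+m-1)&\text{if } r\ge3,\\ \min\big(z(u+m-1),\ m\binom{u+1}2\big)&\text{if } r=2,\ m\ge2,\\ u\min(u,z)-\binom{\min(u,z)}2&\text{if } r=2,\ m=1.\end{cases}$$

The *cut bound* is

$$K(d)=\min\Big(A,\ \min_{0\le k\le L-3}\big(\rho_k+p_{k+1}+\dots+p_{L-2}\big)\Big).\tag{1}$$

The $k$-th term counts what can pass from layer $k$ to layer $k+1$, plus the parameters that come later.

**Theorem 1.1 (Theorem A).** *Fix $r\ge2$, $\nu\ge1$ and $m\ge1$. There are $\delta\in(0,\frac16)$ and $C\ge1$ such that, with $s=\lceil CA^{1/2-\delta}\rceil$, every architecture $d$ of every depth $L\ge3$ satisfies*

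$$\dim V_d\ \le\ U_r^{(2)}(d)\ \le\ K(d)\ \le\ \dim V_{d+s}.$$

*In particular, if the calculus fails to prove $d$ non-filling, then $d+s$ is filling.*

A filling architecture has at least $A$ weights, hence a layer of width at least $\sqrt{A/L}$. The ratio of $s$ to this width is exponentially small in $L$. In the next three theorems $r,\nu,m$ remain fixed, and $s,\delta$ are those of Theorem 1.1.

**Theorem 1.2 (Theorem B).** *If the least hidden width $d_{\min}$ of $d$ exceeds $s$, then*

$$(1-s/d_{\min})^2K(d)\le\dim V_d\le K(d).$$

**Theorem 1.3 (Theorem C).** *Among the filling architectures of depth $L$, as $L\to\infty$:*

(i) *the least value of the largest hidden width is*
$$\sqrt{\frac{2A}{L+\nu^{-1}\log_rL+O(1)}}\ ;$$

(ii) *the least number of hidden neurons is $2\sqrt A+O(LA^{1/2-\delta})$;*

(iii) *the least number of weights is $A+O(A^{1-\delta})$.*

Thus a network of constant hidden width becomes filling when it has asymptotically twice as many weights as the ambient dimension.

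**Theorem 1.4 (Theorem D).** *Let $f:[\frac12,1]\to(0,\infty)$ be continuous, with $\int_{1/2}^1f^2=1$. For all large $L$ there is a minimal filling architecture of depth $L$ with*

$$d_i=(1+o(1))\,f(i/L)\sqrt{A/L}\qquad\text{uniformly for }L/2+\sqrt L\le i\le L-2.$$

The proof of Theorem 1.1 divides the network just above its middle layer. In the lower part the widths can be comparable to $N_i$, and several cuts can be tight at once. There we push tangent vectors through one layer at a time, using total positivity (Sections 4 and 5). In the upper part we split the network into parallel strands and separate the weights joining different strands by a random grading (Section 6). Section 7 joins the two parts and absorbs the error.

1.4. **What is not claimed.** First, we do not claim that $\dim V_d=K(d)$. The constants $C$ and $\delta$ are not computed, and nothing here decides the depth-8 cases left open in [1]. Second, adding $s$ neurons removes narrow bottlenecks, so the dimension of an architecture with a hidden layer narrower than $s$ is not determined. Third, $r$, $d_0$ and $d_L$ may not grow with $L$. Fourth, filling concerns the Zariski closure; we do not claim that every real form is represented exactly.

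1.5. **Related work.** For one hidden layer and one output, the dimension is given by the Alexander–Hirschowitz theorem [7]. For deep networks, the parameter count is known to be attained when the widths are all equal or non-increasing, or when the exponent is large compared with the widths [4, 5, 6]. None of these conditions covers a deep filling architecture at fixed $r$ and $d_0$.

The closest published result is the sufficient condition for filling in [3, Theorem 10]. It iterates a theorem of Fröberg, Ottaviani and Shapiro [8]. As stated it asks for widths up to order $A^{d_0/(2d_0-1)}$, and the same iteration with the sharp exponent of [8] gives order $\sqrt A$.

Several devices below are borrowed. The linear forms with root-of-unity coefficients come from [8]. Factoring a large set of monomials through two small sets is the method of Paterson and Stockmeyer [9]. The positivity of binomial determinants is from [10], and the commutator in Lemma 6.2 is the one in Strassen's study of tensors with three slices [11].

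## 2. Preliminaries

The dimension of $V_d$ is the generic rank of the differential of $\Psi_d$ [3, Lemma 11], so we may use complex weights. Setting one input equal to $1$ identifies the forms of degree $n$ with the space $R_n$ of polynomials of degree at most $n$ in $x_1,\dots,x_\nu$. A neuron in layer $i$ has a *preactivation* in $R_{r^{i-1}}$, whose $r$-th power is its *value*. A layer *produces* the linear combinations of its values.

**Attainable spaces.** A subspace $T\subseteq R_{r^i}^{\,k}$ is *attainable* with hidden widths $(d_1,\dots,d_i)$ if the following holds. There is a sequence of weights $\theta_j$ for $(d_0,d_1,\dots,d_i,k)$ such that every vector of $T$ is a limit of vectors in the images of the differentials at $\theta_j$. The dimension of that neurovariety is then at least $\dim T$. By rescaling the last matrix, we may assume that the outputs at $\theta_j$ tend to zero.

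Attainability is preserved by widening layers, by passing to subspaces or limits, by linear maps of the outputs, and by the action of $GL_{\nu+1}$ on the inputs. The sum of two attainable spaces is attainable with the sum of the widths, by running two networks side by side.

**Lemma 2.1.** (i) *A product of $r$ polynomials produced by one layer is produced by $O(1)$ neurons of the next. With widths $N_1,\dots,N_i$, layer $i$ can produce all of $R_{r^i}$.*

(ii) *Suppose the inputs of a network are the monomials of degree at most $H$. Then any monomial of degree at most $Hr^i$ can be produced by layer $i$, using $O(1)$ neurons per layer, uniformly in $H$.*

*Proof.* Part (i) is polarisation. For (ii), homogenise the monomial and list its $Hr^i$ variable factors in order. For each $j\le i$, cut the list into consecutive pieces of length $Hr^j$. At most $\nu$ pieces contain two different variables, so at most $2\nu+1$ distinct monomials occur. For $j\ge1$, each is a product of $r$ pieces from level $j-1$. □

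**Lemma 2.2** ([8, Corollary 1]). *For $k,n\ge1$ we have $R_{kn}=\sum_\ell\ell^{(k-1)n}R_n$. The sum is over the $k^\nu$ polynomials $\ell=1+\zeta_1x_1+\dots+\zeta_\nu x_\nu$ with all $\zeta_l^k=1$.*

**Scales.** Put

$$Z=A^\delta,\qquad s_0=\lceil\sqrt A/Z\rceil,\qquad w=\lceil2A/s_0\rceil,\qquad b=\lceil D^{1/(4\nu+12)}\rceil,\qquad i_0=\lfloor L/3\rfloor.$$

Let $t$ be the largest index with $N_t\le\sqrt{Ab}$. Then

$$A\asymp D^\nu,\qquad w\asymp Z\sqrt A,\qquad r^t\asymp D^{1/2}b^{1/(2\nu)}.$$

At finitely many places below, a fixed power of $Z$ must be dominated by a fixed positive power of $D$. These exponents depend only on $\nu$, and we choose $\delta$ small enough for all of them.

A number of neurons is *few* if it is $O(s_0)$. A dimension is *negligible* if it is $o(A/Z^{2\nu})$, uniformly in the architecture. For example, $N_{i_0}$ and $LN_t/b$ are few, and $LwN_t/b$ is negligible. In Sections 5–7 we assume that $L$ is large.

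## 3. The cut bound and its soundness

**Proposition 3.1.** $\dim V_d\le U_r^{(2)}(d)\le K(d)$.

*Proof.* The first inequality follows from (D1)–(D5); it is [1, Proposition 4.1]. For the second, (D1) gives $U_r^{(2)}(d)\le A$. Now fix $k\le L-3$ and split at $k+1$. The part $(d_0,\dots,d_{k+1})$ is bounded by $\rho_k$, using (D4) if $d_k<\min(d_{k+1},N_k)$ and (D1) otherwise. If $k<L-3$, split the other part at $L-2$. Then (D2) bounds $(d_{k+1},\dots,d_{L-2})$ by $p_{k+1}+\dots+p_{L-3}$. In all cases (D1)–(D3) bound $(d_{L-2},d_{L-1},d_L)$ by $p_{L-2}$. □

**Lemma 3.2.** (i) *If $0<\lambda\le1$ and $d_i'\ge\lambda d_i$ for every hidden layer, then $K(d')\ge\lambda^2K(d)$.*

(ii) $K(d+s_0)\ge\min(A,\ K(d)+s_0^2/2)$.

(iii) *If $w\ge s_0$ and all hidden widths are at least $s_0$, then replacing each by $\min(d_i,w)$ does not change $K$.*

*Proof.* (i) The number $\rho_k$ is the maximum of $y(N_k+d_{k+1}-y)$ over real $y\in[0,\min(d_k,d_{k+1},N_k)]$. The third formula for $p_{L-2}$ is the maximum of $y(u-(y-1)/2)$ over $y\in[0,\min(u,z)]$. Substitute $\lambda y$ for $y$ in both. The other terms are immediate.

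(ii) No term decreases, and each formula for $p_{L-2}$ increases by at least $s_0^2/2$.

(iii) Suppose that the $k$-th term of (1) is less than $A$ after the replacement. Since $p_i\ge d_is_0/2$, none of $d_{k+1},\dots,d_{L-2}$ was lowered. Hence $\min(d_k,d_{k+1})$ is unchanged, and so is $\rho_k$. If $z=d_{L-1}$ was lowered, then its new value satisfies $z\ge u$ and $uz\ge2A$. So $p_{L-2}<A$ forces $r=2$ and $p_{L-2}=m\binom{u+1}2$, which was also its earlier value. Thus the term is unchanged. □

## 4. A rank lemma

**Lemma 4.1.** *Let $I,O_1,\dots,O_\nu\subseteq\mathbb N$ have a common period $\pi\le n$. Suppose that their densities satisfy*

$$\operatorname{dens}O_1\le\tfrac1r\operatorname{dens}I,\qquad\operatorname{dens}O_l\le\tfrac1r\quad(l\ge2).$$

*On the span of the monomials $x^\beta\in R_n$ with $\beta_1\in I$, consider the following map: multiply by $(1+x_1+\dots+x_\nu)^{(r-1)n}$, and record the coefficients of the monomials $x^\alpha\in R_{rn}$ with $\alpha\in\prod_lO_l$. Its cokernel has dimension $O(\pi n^{\nu-1})$.*

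*Proof.* We may assume that every $O_l$ is nonempty. Put $E=(r-1)n$.

*One variable.* For $0\le n'\le n$, consider the matrix $\binom E{\alpha-\beta}$ with rows $\alpha\in O_1\cap[0,rn']$ and columns $\beta\in I\cap[0,n']$. We claim that its cokernel has dimension $O(\pi)$.

For each $k\ge1$ with $(k+2)\pi\le n'$, the density hypothesis gives an increasing injection

$$O_1\cap[kr\pi,(k+1)r\pi)\longrightarrow I\cap[k\pi,(k+1)\pi).$$

Together these match all but $O(\pi)$ rows $\alpha_1<\alpha_2<\cdots$ to columns $\beta_1<\beta_2<\cdots$, with $0\le\alpha_j-\beta_j\le E$. By the Lindström–Gessel–Viennot lemma [10], the corresponding minor counts families of non-intersecting paths from $\beta_j$ to $\alpha_j$ with $E$ steps of size $0$ or $1$. The paths $\tau\mapsto\min(\beta_j+\tau,\alpha_j)$ form such a family. So the minor is nonzero, and the claim follows.

*Several variables.* Put $y=(x_2,\dots,x_\nu)$ and $\lambda=1+x_2+\dots+x_\nu$. A basis of the domain consists of the polynomials $x_1^\beta y^\gamma\lambda^{n-\beta-|\gamma|}$ with $\beta\in I$ and $\beta+|\gamma|\le n$. After multiplication by $(x_1+\lambda)^E$, the coefficient of $x_1^\alpha y^\mu$ is zero unless $0\le\alpha-\beta\le E$. In that range it equals

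$$\binom E{\alpha-\beta}\,\frac{(rn-\alpha-|\gamma|)!}{(rn-\alpha-|\mu|)!\ \mu!}\ \prod_{l\ge2}\mu_l(\mu_l-1)\cdots(\mu_l-\gamma_l+1).$$

Clear the denominator, which depends only on the row. List $O_l$ as $o_l(0)<o_l(1)<\cdots$ and write $\mu_l=o_l(\eta_l)$. For fixed $\alpha$, the indices $\eta$ that occur form a downward closed set. We may therefore replace row $(\alpha,\eta)$ by the iterated divided difference at the nodes $o_l(0),\dots,o_l(\eta_l)$, for $l\ge2$. This row operation is invertible. It sends the last product to $0$ unless $\gamma\ge\eta$ coordinatewise, and to $1$ if $\gamma=\eta$.

The matrix is now block triangular. Up to nonzero row factors, the diagonal block at $\gamma$ is $\binom E{\alpha-\beta}$, with

$$\alpha\in O_1,\quad\alpha\le rn-\sum_{l\ge2}o_l(\gamma_l),\qquad\beta\in I,\quad\beta\le n-|\gamma|.$$

The density hypothesis gives $o_l(\gamma_l)\ge r\gamma_l-O(\pi)$. Hence only $O(n^{\nu-1})$ blocks have any rows, and all but $O(\pi)$ rows of a block satisfy $\alpha\le r(n-|\gamma|)$. By the one-variable claim, each block has cokernel of dimension $O(\pi)$. □

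## 5. The lower layers

In this section and the next, all hidden widths lie in $[s_0,w]$.

For $\xi\in\{0,\frac1b,\dots,1\}$ define a fine and a coarse set of density $\xi$:

$$F(\xi)=\{j\in\mathbb Z:(j\bmod b)<\xi b\},\qquad C(\xi)=\Big\{j\in\mathbb Z:\Big\lfloor\frac j{(r-1)b}\Big\rfloor\in F(\xi)\Big\}.$$

Both have period $(r-1)b^2$. Any translate of $F(\xi)$ meets $C(\xi')$ in a set of density $\xi\xi'$.

Let $U_n(\xi)$ be the span of the monomials $x^\beta\in R_n$ with $\beta_1\in C(\xi)$. A *standard space at layer $i$* is a space of the form

$$T=R_{r^i}^{\,\phi}\oplus U_{r^i}(\xi)^{\,d_{i+1}-\phi},\qquad0\le\phi\le d_{i+1}.$$

Its *size* is $|T|=(\phi+(d_{i+1}-\phi)\xi)N_i$, which is approximately its dimension.

**Lemma 5.1.** *Let $i_0<i\le t$. Suppose that a standard space $T$ at layer $i-1$ is attainable with widths $(d_1',\dots,d_{i-1}')$. Then a standard space $T'$ at layer $i$ is attainable with widths $(d_1',\dots,d_{i-1}',d_i)+O(N_t/b)$, where $T'$ has parameters $\phi',\xi'$ and*

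$$\xi'N_i\le d_i,\qquad|T'|\ge\min(\rho_i,\ |T|+p_i)-O(wN_t/b).$$

*Proof.* Put $n=r^{i-1}$ and $N=N_i$. Our scales give $n\ge b^{\nu+3}$, $d_i\ge b^{2\nu+2}$ and $N_t\ge b^{2\nu+2}$.

*Step 1: densities.* Let $\phi,\xi$ be the parameters of $T$, and put

$$u=\min(1,d_i/N),\qquad\xi'=\frac{\lfloor bu\rfloor}b,\qquad f=\frac{\lfloor b\phi/d_i\rfloor}b,\qquad\iota=f+(1-f)\xi.$$

Let $c=(\iota/r,1/r,\dots,1/r)\in[0,1]^\nu$. On the broken line from $0$ through $c$ to $(1,\dots,1)$, choose a point $h$ with $\prod h_l=1-u$. Then either $h\le c$ or $h\ge c$ coordinatewise. Put $k_l=\min(1,c_l/h_l)$, with $k_l=1$ if $h_l=0$. Round all $h_l$ and $k_l$ down to multiples of $1/b$. We obtain

$$h_lk_l\le c_l,\qquad\prod h_l=1-u+O(1/b),\qquad(1-u)\prod k_l=\min(1-u,\ \iota r^{-\nu})+O(1/b).\tag{2}$$

*Step 2: the new layer.* Take $M=b^{\nu+1}$ *groups*, each made of $g=\lfloor d_i/b^{2\nu+1}\rfloor$ *blocks*. Each block has $b^\nu$ *wires*, indexed by $j\in\{0,\dots,b-1\}^\nu$. The total number $d^*$ of wires satisfies $d_i(1-1/b)\le d^*\le d_i$.

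In Steps 3 and 4 we shall specify a set $\mathcal E$ of $O(N/b)$ monomials in $R_{rn}$. We shall also specify a space $\mathcal S\subseteq R_n$ spanned by $O(N_t/b)$ monomials and $n$-th powers of linear polynomials. By Lemma 2.1, producing these costs $O(N_t/b)$ neurons per layer.

A *setting* $\tau$ assigns an element $e\in\mathcal S$ to each pair consisting of a group and an index $j$, and an element $v\in\mathcal S$ to each block. Every wire thus receives a pair $(e,v)$. Let $U_\tau$ be the span of $\mathcal E$ and of the polynomials $e^{r-1}v$ of all wires.

Suppose that $T_0\subseteq R_n^{d^*}$ is attainable with widths $(d_1',\dots,d_{i-1}')$. We claim that, for every $\tau$ and every $d_{i+1}\times d^*$ matrix $W$, the space

$$W\operatorname{diag}(e^{r-1})\,T_0+U_\tau^{\,d_{i+1}}\tag{3}$$

is attainable with the widths in the statement. Let $\psi$ be the output of the old network belonging to a given wire. Give that wire the neuron $(e+\varepsilon(v+\psi))^r$, and add the $Mb^\nu$ neurons $e^r$. For each wire, the layer then produces

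$$\frac{(e+\varepsilon(v+\psi))^r-e^r}{r\varepsilon}.$$

Apply $W$ to these polynomials, and let $\varepsilon\to0$ and $\psi\to0$. Derivatives with respect to the old weights give the first summand of (3). Derivatives with respect to the last matrix give the second.

*Step 3: prescribing $U_\tau$.* Consider the two exponent sets

$$\mathcal U_1=\{\alpha\in\mathbb N^\nu:\alpha_1\in C(\xi')\},\qquad\mathcal U_2=\mathbb N^\nu\setminus\prod_lC(h_l).$$

By (2) and periodicity, each has $uN+O(N/b)$ elements of degree at most $rn$. We arrange that, for either set, any $M-1$ groups can be set so that they supply, together with $\mathcal E$, all the corresponding monomials.

Each set is a disjoint union of *combs* $\{\alpha+(r-1)j:j\in\{0,\dots,b-1\}^\nu\}$. Put into $\mathcal E$ the $O(N/b)$ monomials of $R_{rn}$ lying in combs with $|\alpha|>rn-r^2\nu n/b$. For any other comb, let $\gamma$ be $\alpha/r$ rounded down coordinatewise to multiples of $\lfloor n/b\rfloor$. Then

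$$e_j=x^{\gamma+j},\qquad v=x^{\alpha-(r-1)\gamma}$$

belong to $R_n$, and the products $e_j^{r-1}v$ are the monomials of the comb. Put all these $e_j$ and $v$ into $\mathcal S$. Since $\gamma$ takes $O(b^\nu)$ values, they number $O(b^{2\nu}+N/b^\nu)$.

One group can supply any $g$ combs with the same $\gamma$. Hence $M-1$ groups can supply any $(M-O(b^\nu))g$ combs, which amounts to at least $uN-O(N/b)$ monomials. Put the monomials of any remaining combs into $\mathcal E$.

*Step 4: transmission.* Let $\zeta=\exp(2\pi\sqrt{-1}/b)$. The characters $\chi_a(j)=\zeta^{a\cdot j}$, for $a\in(\mathbb Z/b)^\nu$, form a basis of the coordinate space of a block. Let $T_0$ be the direct sum, over all blocks, of

$$\sum_{a_1\in F(f)}\chi_a\otimes R_n+\sum_a\chi_a\otimes U_n(\xi).$$

Since $d^*\le d_i$ and $fd^*\le\phi$, the space $T_0$ lies in a linear image of $T$. It is therefore attainable. In each block, *record* the coefficients of the $\chi_a$ with $a\in\prod F(k_l)$.

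Fix one group. Give it the elements $e_j=(1+\sum_l\zeta^{j_l}x_l)^n$, which we put into $\mathcal S$. Set the other groups to supply $\mathcal U_2$. In a block of the fixed group, multiplication by $\operatorname{diag}(e_j^{r-1})$ acts as

$$\chi_a\otimes x^\beta\longmapsto\sum_\alpha\kappa_{\alpha-\beta}\ \chi_{a+\alpha-\beta}\otimes x^\alpha,$$

where $\kappa_\mu$ is the coefficient of $x^\mu$ in $(1+\sum x_l)^{(r-1)n}$. This map preserves the residue $z=\beta-a$ modulo $b$. Pass to the recorded coordinates, modulo the monomials of $\mathcal U_2$. For each $z$, the result is the map of Lemma 4.1 with

$$I=(z_1+F(f))\cup C(\xi),\qquad O_l=(z_l+F(k_l))\cap C(h_l).$$

These sets have densities $\iota$ and $h_lk_l$, so the lemma applies by (2). Summed over $z$, the cokernel has dimension $O(b^{\nu+2}n^{\nu-1})=O(N/b)$. We kill it by adding that many monomials to $\mathcal E$. The same monomials serve for every block and for every choice of the fixed group.

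Consequently each group admits a setting in which all its blocks map onto their recorded coordinates modulo $U_\tau$. This is a Zariski open condition on $\tau$, and the settings form a vector space. A generic $\tau$ therefore works for all groups at once.

Let $W$ keep $\phi'=\min(d_{i+1},\,d^*\prod k_l)$ recorded coordinates, with its other rows zero. By (3), the space $R_{rn}^{\phi'}\oplus U_\tau^{d_{i+1}-\phi'}$ is attainable for generic $\tau$. Now let $\tau$ tend to a setting that supplies $\mathcal U_1$. This shows that the standard space $T'$ with parameters $\phi',\xi'$ is attainable.

*Step 5: the size.* By (2),

$$|T'|=d_{i+1}uN+\min\big(\min(d_i,d_{i+1})(1-u)N,\ \ d_i\iota r^{-\nu}N\big)+O(wN/b).$$

Since $r^{-\nu}N=N_{i-1}+O(N/n)$, we have $d_i\iota r^{-\nu}N\ge|T|-O(wN/b)$. Also,

$$d_{i+1}uN+\min(d_i,d_{i+1})(1-u)N=\rho_i.$$

Finally, $d_{i+1}uN$ equals $p_i$ if $u<1$, and equals $\rho_i$ if $u=1$. The stated inequality follows. □

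**Proposition 5.2.** *There is an integer $\phi\ge0$ such that $R_{r^t}^{\,\phi}$ is attainable after adding few neurons to each of $d_1,\dots,d_t$, and*

$$\phi N_t+p_t+\dots+p_{L-2}\ \ge\ K(d)$$

*up to a negligible error.*

*Proof.* By Lemma 2.1, the standard space $R_{r^{i_0}}^{\,d_{i_0+1}}$ is attainable with few neurons per layer. Its size is at least $\rho_{i_0}$. Apply Lemma 5.1 for $i=i_0+1,\dots,t$. This adds $O(LN_t/b)$ neurons per layer. It gives a standard space $T$ at layer $t$, with parameter $\phi$, such that

$$\phi N_t+p_t\ \ge\ |T|\ \ge\ \min_{i_0\le k\le t}(\rho_k+p_{k+1}+\dots+p_t)-O(LwN_t/b).$$

Add $p_{t+1}+\dots+p_{L-2}$ to both sides. □

## 6. The upper layers

Put $P=p_t+\dots+p_{L-2}$.

**Proposition 6.1.** *Let $0\le n\le D$. After few neurons are added to each hidden layer, the following holds for generic weights. The derivatives of the output with respect to $W_{t+1},\dots,W_{L-1}$ span, modulo $R_n^m$, a space of dimension at least*

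$$\min(P,\ A-m\dim R_n),$$

*up to a negligible error.*

6.1. **Strands and links.** Put $Y=\lceil Z^{2\nu+3}\rceil$ and $q=r!\,Y$. Choose a multiple $h$ of $q$ such that $B:=h^\nu\asymp w/Y^{\nu+3}$, and put $M=\lfloor w/B\rfloor\asymp Y^{\nu+3}$.

Choose a prime $Q$ with $Q^\nu\asymp Y^{\nu+4}$ that divides none of the nonzero numbers among

$$r,\qquad r^i-1,\qquad r^{L-1}-r^i-r^{i'}\qquad(0\le i,i'\le L).\tag{4}$$

Only $O(L^3)$ primes are excluded, so $Q$ exists by Chebyshev's estimates. Put

$$H=\lfloor r^{i_0}/Q\rfloor-\nu,\qquad H'=\lfloor H/Y\rfloor,\qquad J=D/r^{i_0}.$$

Then

$$hq=o(H'r^{t-i_0}),\qquad h^2=o\big(D/(QY)\big),\qquad J=O(h^2/Y).\tag{5}$$

The first and third estimates hold because $h$ equals $D^{1/2}$ up to a fixed power of $Z$, and $J\asymp D^{2/3}$. The second holds because $(h^2QY/D)^\nu\asymp Z^2/Y^2$.

A *strand* is a network with $m$ outputs and hidden layers numbered $i_0+1,\dots,L-1$. Its inputs are the monomials of degree at most $H$ in new variables $X_1,\dots,X_\nu$. Take $M$ strands. Give each of them $O(q^\nu+B/q^\nu)$ *spare* neurons per layer, with a sufficiently large implied constant. The spare neurons of all strands together are few.

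For $t\le i\le L-1$, give $B$ further neurons in layer $i$ to each of the first $M_i=\lfloor d_i/B\rfloor$ strands. The last hidden layer at $r=2$ is an exception. There we put $B'=B$ if $m=1$, and $B'=mB/2$ if $m\ge2$. We then give $B'$ further neurons to each of the first

$$M_{L-1}=\min(M_{L-2},\ \lfloor d_{L-1}/B'\rfloor)$$

strands.

Let $U_i^a$ be the space produced by layer $i$ of strand $a$. Let $G_i^a\subseteq\mathbb C[X]^m$ be the span of the derivatives of its output with respect to the preactivations in layer $i$.

A *link* is a triple $(i,a,a')$ with $t\le i\le L-2$, $a\le M_{i+1}$, $a'\le M_i$ and $a\ne a'$. Its space is the span of products $\Pi=G_{i+1}^aU_i^{a'}$. When $r=2$ and $i=L-2$, we keep only the links with $a<a'$ and put

$$\Pi=G_{i+1}^aU_i^{a'}+G_{i+1}^{a'}U_i^a.$$

If moreover $m\ge2$, such a link is *double* when $a'\le M_{L-1}$ and *single* otherwise. All remaining links are *ordinary*. Ordinary, single and double links have *mass* $1$, $m/2$ and $m$, respectively.

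Let $\Omega$ be the total mass. At $r=2$, the links with $i=L-2$ have total mass $M_{L-1}M_{L-2}-\binom{M_{L-1}+1}2$ if $m=1$, and $\frac m2M_{L-1}(M_{L-2}-1)$ if $m\ge2$. Comparison with the definition of the $p_i$ gives, in every case,

$$\Omega B^2=P+O(LwB).\tag{6}$$

6.2. **One link.** Let $\Gamma$ be the span of the monomials $X^\alpha$ with $\alpha\in[0,h^2)^\nu$. Let $\Gamma_0$ be the span of those with $\alpha_1<h^2/2$.

**Lemma 6.2.** *Let $\gamma\in\mathbb N^\nu$ satisfy $|\gamma|\le H-H'$. By varying only the weights of its two strands, the space of a link can be made to contain, in the limit, $X^{J\gamma}$ times the following space:*

- *$\Gamma$ in any one prescribed output, for an ordinary link;*
- *$\Gamma_0^m$, for a single link;*
- *$\Gamma^m$, for a double link.*

*Proof.* It suffices to treat $\gamma=0$ using only the inputs of degree at most $H'$. Indeed, multiplying these inputs by $X^\gamma$ in both strands multiplies $\Pi$ by $X^{J\gamma}$.

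By (5) and Lemma 2.1, spare neurons can produce monomials of degree $O(hq)$ from layer $t-1$ on. They can produce monomials of degree $O(h^2)$ from layer $L-3$ on. Write each $j\in[0,h)^\nu$ as $j'+qj''$ with $j'\in[0,q)^\nu$. There are $q^\nu$ values of $j'$ and $B/q^\nu$ values of $j''$.

In layer $i$ of strand $a'$, use the neurons $(e+\varepsilon X^{j'})^r$ and $e^r$, where $e=X^{qj''/(r-1)}$. In the limit $\varepsilon\to0$, the space $U_i^{a'}$ contains every $X^j$. For an ordinary link it remains to put every $X^{hj}$ into $G_{i+1}^a$, in the prescribed output.

*Case $i<L-2$.* Give layer $i+1$ the $B$ preactivations $z_j=X^{hj'/(r-1)}$. For each $j''$, carry the sum $\sum_{j'}z_j^r$ upward with spare neurons, multiplying it by $1^{r-1}$ at each step. In the last hidden layer, multiply it by $(X^{hqj''/(r-1)})^{r-1}$ instead. The output is $\sum_jX^{hqj''}z_j^r$, and its derivative with respect to $z_j$ is $rX^{hj}$.

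*Case $i=L-2$, $r\ge3$.* Use the preactivations $e+\varepsilon X^{hj'}$ and $e$, where $e=X^{hqj''/(r-2)}$. Then $G_{L-1}^a$ contains

$$\frac{(e+\varepsilon X^{hj'})^{r-1}-e^{r-1}}{(r-1)\varepsilon},$$

which tends to $X^{hj}$.

*Case $i=L-2$, $r=2$.* Here $a\le M_{L-2}$. So the construction used for strand $a'$, with exponents multiplied by $h$, makes layer $L-2$ of strand $a$ produce every $X^{hj}$ in the limit. A neuron in layer $L-1$ with preactivation $z$ and output vector $\omega$ contributes $2z\omega$ to $G_{L-1}^a$. If $m=1$, take the preactivations $X^{hj}$.

Now let $m\ge2$, and put $\mathcal J=\{j\in[0,h)^\nu:j_1<h/2\}$. For a single link, use each $X^{hj}$ with $j\in\mathcal J$ once for each output. This gives $\Gamma_0^m$.

For a double link, put $y=X_1^{h^2/2}$ and $y'=X_1^{h/2}$. Let $S$ be a diagonal $m\times m$ matrix with distinct entries, and let $S'$ be the cyclic shift. Both are diagonalisable, and $SS'-S'S$ is invertible. For each $j\in\mathcal J$ and each vector $\omega$ in an eigenbasis of $S$, with eigenvalue $\lambda$, give strand $a$ a neuron with preactivation $X^{hj}(1+\lambda y)$ and output vector $\omega$. Do the same in strand $a'$ with $X^j$, $y'$ and $S'$. For all $j,\tilde j\in\mathcal J$, the limit of $\Pi$ then contains $X^{hj+\tilde j}$ times

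$$(1+yS)(\mathbb C^m+y'\mathbb C^m)+(1+y'S')(\mathbb C^m+y\,\mathbb C^m).$$

This sum is direct. Indeed, suppose that $(1+yS)(v+y'v_1)=(1+y'S')(v'+yv_2)$. Comparing coefficients gives $v'=v$, $v_1=S'v$, $v_2=Sv$ and $SS'v=S'Sv$, so all four vectors vanish. The sum is therefore $\langle1,y,y',yy'\rangle\otimes\mathbb C^m$, and we obtain $\Gamma^m$. □

6.3. **Separating the links.**

*Proof of Proposition 6.1.* Let layer $i_0$ produce $R_{r^{i_0}}$. Choose vectors $\eta_a\in\{0,\dots,Q-1\}^\nu$, and feed strand $a$ with $x^{\eta_a+Q\alpha}$ in place of $X^\alpha$. Run the strands side by side and add their outputs. The resulting network fits in the allowed widths.

The weights joining different strands are zero, but their derivatives contribute to the differential. By homogeneity, the link $(i,a,a')$ contributes the space

$$x^\Lambda\,\Pi(x_1^Q,\dots,x_\nu^Q),\qquad\Lambda=(J-r^{i-i_0})\eta_a+r^{i-i_0}\eta_{a'}.$$

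When $r=2$ and $i=L-2$, the vector $\Lambda$ is symmetric in $a$ and $a'$, so this covers both summands of $\Pi$. Call $\Lambda\bmod Q$ the *colour* of the link. Different colours involve disjoint sets of monomials, so their ranks modulo $R_n^m$ add.

*Choosing the colours.* Take the $\eta_a$ independent and uniform. By (4), both coefficients in $\Lambda$ are nonzero modulo $Q$, and distinct links give distinct linear forms in the $\eta_a$. Hence each colour is uniformly distributed, and two distinct links have the same colour with probability $Q^{-\nu}$. Two links on different pairs of strands have independent colours.

A link *clashes* if it shares a strand with another link of its colour. There are at most $LM^2$ links, and each shares a strand with $O(LM)$ others. So the expected mass of the clashing links is

$$O(L^2M^3/Q^\nu)=O(L^2M^2/Y).$$

Each pair of strands carries $O(L)$ links. The mass $\Omega_c$ of colour $c$ therefore has variance $O(L^2M^2/Q^\nu)$, and

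$$\mathbb E\sum_c|\Omega_c-\Omega/Q^\nu|=O(LMQ^{\nu/2})=O(LM^2/Y).$$

Let $\Omega_c'$ be the mass of the non-clashing links of colour $c$. We can thus fix the $\eta_a$ so that

$$\sum_c|\Omega_c'-\Omega/Q^\nu|=O(L^2M^2/Y).\tag{7}$$

*One colour.* Divide $\mathbb N^\nu$ into a grid of cubes of side $h^2+4J$. Let $\kappa$ be the number of these cubes contained in the region

$$\{\alpha:\ n/Q<|\alpha|\le J(H-H')\}.$$

We have $J(H-H')=(D/Q)(1-O(1/Y))$. By (5), comparing volumes gives

$$m\kappa B^2Q^\nu\ \ge\ A-m\dim R_n-O(A/Y).\tag{8}$$

For a link of colour $c$, write $\Lambda=c+Q\lambda$ with $\lambda\in[0,J)^\nu$. In the variables $X_l=x_l^Q$, its contribution is $x^cX^\lambda\Pi$. Lemma 6.2 provides a box of monomials, which we may translate by $\lambda+J\gamma$. We can thereby place it inside any box of the region whose sides are longer by $2J$: if that box has lowest corner $\alpha$, take $\gamma=\lceil\alpha/J\rceil$.

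A grid cube can consequently hold one double link, or two single links, or $m$ ordinary links in different outputs. In each case it receives $mB^2$ distinct monomial vectors, all of degree greater than $n$ in $x$.

The non-clashing links of colour $c$ use disjoint strands, so they can be specialised simultaneously. Hence, for some choice of strand weights, colour $c$ has rank at least

$$B^2\big(\min(m\kappa,\Omega_c')-2m\big)$$

modulo $R_n^m$.

*All colours.* Each of these rank bounds holds on a nonempty Zariski open set of strand weights. Generic strand weights therefore satisfy all of them. Sum over $c$ and use (6)–(8). The total rank is at least

$$\min(P,\ A-m\dim R_n)-O(L^2w^2/Y).$$

The error is $O(L^2A/Z^{2\nu+1})$, which is negligible. The rank at generic weights of the whole network is at least as large. □

## 7. The min-cut theorem

**Lemma 7.1.** *Suppose that an attainable subspace of $R_D^m$ has negligible codimension. Then adding few neurons to each hidden layer gives a filling architecture.*

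*Proof.* The subspace contains $T^m$ for some $T\subseteq R_D$ of negligible codimension. Return to homogeneous variables $x_0,\dots,x_\nu$. By the Borel fixed point theorem, the closure of the $GL_{\nu+1}$-orbit of $T$ contains a Borel-fixed subspace. We may therefore assume that $T$ is spanned by monomials and is stable under replacing a variable factor by $x_0$; see [12, §15.9].

Suppose $x^\alpha\notin T$. Replacing the factor $x_0^{\alpha_0}$ by any monomial of degree $\alpha_0$ again gives a monomial outside $T$. So $\dim R_{\alpha_0}$ is negligible, and hence $\alpha_0\le D/Z^2$. It now suffices to attain the span of all monomials with $\alpha_0\le D/Z^2$ using few neurons per layer.

Put $n=D/r$. Choose powers $q\le g$ of $r$ with

$$q^\nu\asymp\sqrt A/Z,\qquad g\asymp n,\qquad\nu(\nu+1)g\le n.$$

Given $\alpha$ with $|\alpha|=D$ and $\alpha_0\le D/Z^2$, let $\alpha_k$ be a largest coordinate. Put

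$$\gamma_l=(\alpha_l\bmod q)+g\Big\lfloor\frac{(1-1/r)\alpha_l}g\Big\rfloor\qquad(l\ne k),$$

and define $\gamma_k$ by $|\gamma|=(r-1)n$. For $l\ne k$ we have $0\le\gamma_l\le\alpha_l$. The same holds for $l=k$, because

$$|\gamma_k-(1-1/r)\alpha_k|\le\nu g\le\alpha_k/r.$$

The exponent $\beta=\alpha-\gamma$ has degree $n$, is divisible by $q$, and satisfies $\beta_0\le D/Z^2$. Thus $O(q^\nu)$ exponents $\gamma$ occur, and $O(A/(Z^2q^\nu))$ exponents $\beta$. Both numbers are few.

By Lemma 2.1, few neurons per layer compute $\sum_\gamma x^\gamma\sum_\beta c_{\gamma\beta}x^\beta$ in each output, with the $c_{\gamma\beta}$ entering as weights. The derivatives with respect to the $c_{\gamma\beta}$ include all the required monomials. □

*Proof of Theorem 1.1.* By Proposition 3.1, only the last inequality remains. Architectures with $d_i\ge N_i$ in every hidden layer are filling. So bounded depths are covered by enlarging $C$, and we may assume that $L$ is large.

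Let $\bar d$ have hidden widths $\min(d_i+s_0,w)$. By Lemma 3.2,

$$K(\bar d)\ge\min(A,\ K(d)+s_0^2/2).\tag{9}$$

Apply Sections 5 and 6 to $\bar d$. Let $\phi$ be given by Proposition 5.2, and put

$$k=\min\big(D/r^t,\ \lfloor(\phi/m)^{1/\nu}\rfloor\big),\qquad n=kr^t.$$

Then

$$m\dim R_n\ \ge\ \min(A,\phi N_t)-O(Ar^t/D),\tag{10}$$

and the error is negligible.

Add few neurons to each hidden layer of $\bar d$, enough for both Proposition 5.2 and Proposition 6.1. Choose generic weights, and let $\Psi$ be the output. From layer $t$, read off $mk^\nu\le\phi$ generic linear combinations $g_{o,\ell}$. They are indexed by the outputs $o$ and by the linear polynomials $\ell$ of Lemma 2.2. By Proposition 5.2, their joint differential is surjective. Put

$$\Phi=\Big(\sum_\ell\ell^{(k-1)r^t}g_{o,\ell}\Big)_{o=1,\dots,m}.$$

By Lemma 2.2, the differential of $\Phi$ has image $R_n^m$. If $k=0$, take $\Phi=0$ instead, which loses only $m$ dimensions.

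Few additional neurons suffice to compute $\Phi$. Write $(k-1)r^t=\sum_{i=t}^{L-2}c_ir^i$ in base $r$, and in layer $i+1$ multiply by $(\ell^{r^i})^{c_i}\,1^{r-1-c_i}$. This takes $O(k^\nu)=O(\sqrt{A/b})$ neurons per layer.

Now consider the network with output $\Phi+\varepsilon\Psi$, as $\varepsilon\to0$. Its derivatives with respect to the first $t$ matrices and the coefficients of the $g_{o,\ell}$ tend to those of $\Phi$. Its derivatives with respect to the matrices $W_{t+1},\dots,W_{L-1}$ of $\Psi$ are $\varepsilon$ times those of $\Psi$. By Proposition 6.1, (10) and Proposition 5.2, we attain a space of dimension at least

$$\min(A,\ m\dim R_n+P)\ \ge\ \min(A,\ \phi N_t+P)\ \ge\ K(\bar d),$$

up to negligible errors.

If $K(\bar d)=A$, then Lemma 7.1 gives a filling architecture. Otherwise (9) gives $K(\bar d)\ge K(d)+A/(2Z^2)$, and this surplus exceeds the negligible errors. In both cases the dimension is at least $K(d)$, and every hidden width is at most $d_i+O(s_0)$. □

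## 8. Dimensions, extremal architectures and limit shapes

*Proof of Theorem 1.2.* Theorem 1.1, applied to $d-s$, gives $\dim V_d\ge K(d-s)$. Apply Lemma 3.2(i) with $\lambda=1-s/d_{\min}$. The upper bound is Proposition 3.1. □

*Proof of Theorem 1.3.* (i) Widening preserves filling, so we may take all hidden widths equal to some $v$. Then $\rho_k=vN_k$, and

$$K(d)=\min\Big(A,\ v^2\min_k\big(N_k/v+L-k+O(1)\big)\Big).$$

Suppose that $v\asymp\sqrt{A/L}$. Since $N_k\asymp r^{\nu k}$, the inner minimum equals

$$L-\nu^{-1}\log_rv+O(1)=\tfrac12\big(L+\nu^{-1}\log_rL\big)+O(1).$$

As $K$ is monotone in $v$, the least $v_0$ with $K(d)=A$ satisfies the formula in (i). By Theorem 1.1, the least filling width lies between $v_0$ and $v_0+s$. Since $s=O(v_0/L)$, it satisfies the same formula.

(ii) and (iii) Every filling architecture satisfies

$$A\le\sum_id_{i-1}d_i\le\Big(\sum_{i\text{ even}}d_i\Big)\Big(\sum_{i\text{ odd}}d_i\Big)\le\frac14\Big(\sum_id_i\Big)^2.$$

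This gives both lower bounds.

For the upper bounds, put $j=\lfloor3L/4\rfloor$ and $d_j=d_{j+1}=\lceil\sqrt A\rceil$, and let all other hidden widths be $s$. For $k<j$, the $k$-th term of (1) contains $p_j\ge A$. For $k\ge j$ and large $L$, we have $\rho_k\ge sN_j\ge A$. So $K(d)=A$, and $d+s$ is filling. It has $2\sqrt A+O(Ls)$ hidden neurons and $A+O(s\sqrt A+Ls^2)=A+O(A^{1-\delta})$ weights. □

*Proof of Theorem 1.4.* Here implied constants may also depend on $f$. Put $j=\lceil L/2+\sqrt L\rceil$. Let $d_i=\lceil\lambda f(i/L)\rceil$ for $j\le i\le L-2$, and let the other hidden widths be $1$. Take $\lambda$ to be the least positive integer with

$$\sum_{i=j}^{L-3}d_id_{i+1}\ge A.$$

Then $\lambda\sim\sqrt{A/L}$, and the sum equals $A+O(L\lambda)$.

The terms of (1) with $k<j$ contain this sum. For $j\le k\le L-3$ and large $L$, we have $\rho_k\ge\min(d_k,d_{k+1})N_j\ge A$. Hence $K(d)=A$, and $d+s$ is filling. It has $A+O(L\lambda s)$ weights.

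Choose a minimal filling architecture $d'\le d+s$. Fix $i$ with $j\le i\le L-2$, and write $d_i'=d_i+s-x$. In $d+s$, layer $i$ has a neighbour of width at least $\lambda\min f$. So $d'$ has at least $x\lambda\min f$ fewer weights than $d+s$. But $d'$ has at least $A$ weights, and therefore $x=O(Ls)=o(\lambda)$. It follows that $d_i'=(1+o(1))\lambda f(i/L)$, uniformly in $i$. □

## 9. Verification

The proofs use no computer calculation and have not been formalised. The upper bound uses (D1)–(D5). The lower bound uses the generic rank criterion, Lemma 2.2, the Lindström–Gessel–Viennot lemma, the existence and form of Borel-fixed subspaces, and Chebyshev's estimates for primes. No result depends on the numerical data of [1] or [2].
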